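\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newdefinition{definition}{Definition}
\newdefinition{hypothesis}{Hypothesis}
\newdefinition{problem}{Problem}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{frontmatter}

\title{Sharp Expected Performance of the Divide-and-Conquer Method\\ for a Random 0-1 Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the expected performance of the Divide-and-Conquer method for the 0-1 Knapsack Problem in the random model of Morales and Mart\'inez, with capacity $\delta$ and leaves solved exactly. Their analysis gives a worst case ratio of $1/2$ and approximate lower estimates of the expected performance, which fall to $1/2$ at height four. We prove that, for every $\delta$ and every tree, the expected profit is at least $3/4$ of the expected optimum. For the complete tree of prescribed height $h\ge1$ we find the leading term of the relative error as $\delta\to\infty$, uniformly in $h$. The performance of this tree tends to $1$ if and only if $4^h=o(\delta)$, and then the error is asymptotic to $\frac{3}{\pi^2}(4^h-1)\ln(\delta/4^h)/\delta$. It tends to $3/4$ if $4^h/\delta\to\infty$, so the constant $3/4$ is best possible. For prescribed trees of any shape we find the order of the error.
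\end{abstract}

\end{frontmatter}

\section{Introduction}

In the 0-1 knapsack problem (0-1KP) one looks for a most profitable set of items whose total weight is at most a given capacity $\delta$; see \cite{KPP}. The Divide-and-Conquer (D\&C) method of Morales and Mart\'inez \cite{MM1,MM2} sorts the items by efficiency and deals them alternately to two subproblems. Each subproblem receives enough capacity for its part of the greedy solution, plus half of the capacity that this solution leaves unused. Repeating the operation produces a binary tree, whose leaves are solved independently. The purpose of this work is to find how much profit is lost on average, as a function of the tree. The measure of quality is the ratio $\rho(\T)$ between the expected profit of the tree $\T$ and the expected optimum, in the random model of \cite{MM2}.

\subsection{Literature Review}

The method was proposed and tested in \cite{MM1}. It was later adapted to other problems in \cite{M3}, where the assessment is experimental. The closest work to ours, and the only probabilistic analysis of the method known to us, is \cite{MM2}. Its authors prove a worst case ratio of $1/2$ under a branching test. They also compute the expected greedy profit and the expected value of the linear relaxation, and show that their quotient tends to $e-2$. Since the greedy solution survives every subdivision, this implies $\rho(\T)\ge e-2-o(1)\approx0.718$. For the subproblems they use approximations, which replace random variables by their means, and they pass to a general tree by multiplying one-step factors. For the complete trees of heights one to four, the resulting lower estimates are $79.72\%$, $63.55\%$, $50.66\%$ and $50\%$.

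Most of the average case literature concerns a different model, with independent uniform weights and profits and a capacity proportional to the number $n$ of items. There the gap between 0-1KP and its relaxation has order $\ln^2 n/n$; see Lueker \cite{L1,L2} and Goldberg and Marchetti-Spaccamela \cite{GM}. Several constraints are treated in \cite{DF,BDHT}, and rollout heuristics in \cite{MJ}. The idea of bounding a knapsack gap through first and second moments of subset sums comes from this line of work.

In our model the useful items have weights of many different orders of magnitude, as in the scale invariant random sums discussed by Arratia \cite{Ar}. Peres, Simon and Solomyak \cite{PSS} proved that such sums cover a set of positive measure when the entropy exceeds the contraction rate. We borrow from them this principle, and the device of classifying pairs of subsets by the first scale at which they differ. The discrete version with costs that we need is proved here.

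\subsection{Contributions}

All the results refer to the model of \textsc{Hypothesis} \ref{hyp}, with leaves solved exactly. First, we prove that
\[
\rho(\T)\ge 3/4
\]
for every capacity and every tree, even if its shape depends on the instance. We also give an explicit bound for trees of limited height (\textsc{Theorem} \ref{thm:cert}). Second, for the complete tree $\T_h$ of height $h$ we show that, as $\delta\to\infty$,
\[
1-\rho(\T_h)\sim\Psi(\delta/4^h)-\Psi(\delta)\qquad\text{uniformly in }h\ge1 .
\]
Here $\Psi$ is a continuous decreasing function with $\Psi(0)=1/4$ and $\Psi(\tau)\sim\frac3{\pi^2}\frac{\ln\tau}{\tau}$ at infinity. In particular $3/4$ is optimal, and the method is asymptotically exact precisely when $\T_h$ has $o(\sqrt\delta)$ leaves. Third, we find the order of $1-\rho(\T)$ for every prescribed shape, and its leading term when the height satisfies $4^h=o(\delta)$ (\textsc{Theorem} \ref{thm:asym} and \textsc{Corollary} \ref{cor:phase}). The sharpness statements concern trees whose shape is fixed in advance, as in the expected performance analysis of \cite{MM2}; see \textsc{Remark} \ref{rem:test}.

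\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $\#B$ for the cardinal of $B$. For a sequence $W$ and a finite set $B$, we put $W(B)=\sum_{i\in B}W(i)$. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ lies between two positive absolute constants. The symbols $o_P(1)$ and $O_P(1)$ stand for variables that tend to zero, or are bounded, in probability. An event holds \emph{with high probability} if its probability tends to one. Uniform asymptotic statements are proved along arbitrary sequences of parameters, passing to subsequences when convenient. Throughout,
\[
\gamma=3/\pi^2 .
\]

\subsection{The Problem}

\begin{problem}[0-1KP]
Given a capacity $\delta$, weights $W(i)$ and profits $P(i)$ for $i\in[\mu]$, compute
\[
Z^*=\max\{P(B):B\subseteq[\mu],\ W(B)\le\delta\}.
\]
\end{problem}

\begin{hypothesis}[The random model of \cite{MM2}]\label{hyp}
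The capacity $\delta$ is a positive integer and $\mu=\delta+1$. The weights $W(i)$ are uniform on $[\delta]$, the increments $T(i)$ are uniform on $(0,1)$, and all these variables are independent. The efficiencies and the profits are
\[
G(i)=\sum_{u=i}^{\mu}T(u),\qquad P(i)=G(i)W(i).
\]
\end{hypothesis}

We extend $W$ and $T$ to infinite independent sequences and put $G(i)=P(i)=0$ for $i>\mu$. The items $i>\mu$ are called dummy items.

\subsection{The Divide-and-Conquer Approach}

\begin{definition}[Subproblems and trees]\label{def:tree}
\begin{enumerate}[(i)]
\item A subproblem $\Pi$ has an ordered item set $V_\Pi$, a capacity $C_\Pi$ and an optimal value $Z^*_\Pi$. Its \textbf{greedy set} $A_\Pi$ is the longest initial segment of $V_\Pi$ that fits. The next item is the \textbf{split item} $S_\Pi$, and the \textbf{slack} is $K_\Pi=C_\Pi-W(A_\Pi)$. The root $\Pi_0$ has all the items and capacity $\delta$. Its split item and slack are denoted by $S$ and $K$.

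\item The left child of $\Pi$ receives the items in odd positions of $V_\Pi$, and the right child receives the others. The capacity of a child is the weight of its part of $A_\Pi$ plus its \textbf{share} of the slack. The shares are $\lceil K_\Pi/2\rceil$ on the left and $\lfloor K_\Pi/2\rfloor$ on the right.

\item A \textbf{D\&C tree} $\T$ is obtained from the root by finitely many subdivisions. It is \textbf{prescribed} if its shape depends only on $\delta$. In general, the shape may be any measurable function of the instance. We write $\T_h$ for the complete tree of height $h$ and $d(\Pi)$ for the depth of $\Pi$. Finally,
\[
Z^*_\T=\sum_{L\text{ leaf of }\T}Z^*_L,\qquad \rho(\T)=\frac{\E Z^*_\T}{\E Z^*}.
\]
\end{enumerate}
\end{definition}

The dummy items guarantee that split items exist, and they do not change any value $Z^*_\Pi$. Indeed, if $S_\Pi\le\mu$ they play no part in the capacities of the children. If $S_\Pi>\mu$, then all the true items of $\Pi$ remain packed in its descendants, with or without dummy items.

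A vertex of depth $d$ holds one residue class modulo $m=2^d$. We have $S\ge2$ and $K\le\delta-W(1)\le\delta-1$. The definition also gives
\begin{equation}\label{eq:mono}
A_\Pi\subseteq A_{\rm left}\cup A_{\rm right},\qquad C_\Pi=C_{\rm left}+C_{\rm right},\qquad Z^*_\Pi\ge Z^*_{\rm left}+Z^*_{\rm right},
\end{equation}
and, by induction on $d$,
\begin{equation}\label{eq:slack}
K_\Pi\le\lceil K/m\rceil,\qquad \sum_{d(\Pi)=d}K_\Pi\le K .
\end{equation}

\begin{remark}\label{rem:test}
Algorithm 2 of \cite{MM2} subdivides a vertex only if it has enough items and its greedy profit is at least the profit of each single item. This test affects only the shape of the tree, so \textsc{Theorem} \ref{thm:cert} holds with or without it. The expected performance formulas of \cite[Sections 4 and 5]{MM2} subdivide unconditionally, and so does \textsc{Theorem} \ref{thm:asym}.

This is the informative case. Among the first $\lfloor\sqrt\delta\rfloor$ items there is one of profit $(1-o_P(1))\delta G(1)$. The greedy profit is at most $(\delta-K)G(1)$, and $\delta/K=O_P(1)$ by \textsc{Lemma} \ref{lem:run} below. Hence the test rejects the very first subdivision with high probability.
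\end{remark}

\begin{example}[The worst case]\label{ex}
Let $\delta=2M$ with $M\ge2$, and take four items with weights and profits $M+1,M,M,M$. The profit test is passed, one subdivision gives the value $M+1$, and the optimum is $2M$. Thus the ratio $1/2$ of \cite{MM2} cannot be raised for individual instances.
\end{example}

\subsection{Results from Combinatorics and Probability}

\begin{definition}[Runs]
A \textbf{run} from $k\in\{0,\dots,\delta\}$ subtracts from $k$ independent weights, uniform on $[\delta]$, and stops at the first weight that does not fit. Its successive values are $k=k_0>k_1>\dots>k_N\ge0$. We put
\[
\varphi(k)=\frac{k(k-1)}{4\delta},\qquad\psi(k)=\frac{k(3k+1)}{4\delta},
\]
and we define $a_j=k_{j-1}-k_j$ for $j\in[N]$ and $a_{N+1}=\varphi(k_N)$.
\end{definition}

The value $\varphi(k)$ will account for the weight that future subdivisions recover from a slack $k$. The following lemma is the source of the constant $3/4$.

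\begin{lemma}\label{lem:run}
\begin{enumerate}[(i)]
\item A run from $k$ visits each value $y<k$ with probability at most $e/\delta$. Moreover,
\[
\E N=(1+1/\delta)^k-1\le\min\{ek/\delta,\,e-1\},\qquad \E\sum_{j=1}^Nk_j\le\frac{3k^2}{4\delta}.
\]
\item For a run from $k$,
\[
\E\sum_{j=1}^{N+1}a_j=\psi(k),\qquad \E\sum_{j=1}^{N+1}(j-1)a_j\le\frac{k}{3\delta-k}\,\psi(k).
\]
\item If $x,y\ge0$ are integers with $|x-y|\le1$, then $0\le\varphi(x+y)-\varphi(x)\le\psi(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Counting compositions, as in \cite{MM2}, we get $\Prob(N\ge j,\,k_j=y)=\binom{k-y-1}{j-1}\delta^{-j}$. The sum over $j\ge1$ is $\delta^{-1}(1+1/\delta)^{k-y-1}\le e/\delta$, and a further sum over $y$ gives $\E N$. Also $\E(k_j;N\ge j)=\binom{k}{j+1}\delta^{-j}\le k^2/(\delta(j+1)!)$, and $\sum_{j\ge1}1/(j+1)!=e-2<3/4$.

(ii) Direct summation gives $\sum_{y=0}^{k-1}\psi(y)=k\varphi(k)$. Conditioning on the first weight and using induction on $k$, the first expectation equals
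\[
\Big(1-\frac k\delta\Big)\varphi(k)+\frac1\delta\sum_{y=0}^{k-1}\big(k-y+\psi(y)\big)=\varphi(k)+\frac{k(k+1)}{2\delta}=\psi(k).
\]
Next, $\sum_j(j-1)a_j=\sum_{i=1}^N\sum_{j>i}a_j$. By the Markov property, the second expectation is therefore $\sum_{i\ge1}\E(\psi(k_i);N\ge i)$. Since $3\varphi\le\psi$, we have $\delta^{-1}\sum_{y<x}\psi(y)\le\frac{k}{3\delta}\psi(x)$ for all $x\le k$. Hence the $i$-th term is at most $(k/(3\delta))^i\psi(k)$, and we sum the geometric series.

(iii) The function $\varphi$ is nondecreasing on the nonnegative integers, and
\[
4\delta\big(\varphi(x)+\psi(y)-\varphi(x+y)\big)=2y(y+1-x)\ge0.\qedhere
\]
\end{proof}

\section{Probabilistic Analysis of 0-1KP}

For a feasible set $B$ of a subproblem $\Pi$, let $r_u(B)=C_\Pi-W(B\cap[u])$. This sequence is nonincreasing and takes values in $[0,\delta]$. Exchanging the order of summation gives $C_\Pi G(1)-P(B)=\sum_{u\le\mu}T(u)r_u(B)$. Accordingly, we define the \textbf{loss} of $\Pi$ and its counterpart with unit increments by
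\begin{equation}\label{eq:loss}
D_\Pi=C_\Pi G(1)-Z^*_\Pi=\min_B\sum_{u=1}^\mu T(u)\,r_u(B),\qquad \Lambda_\Pi=\min_B\sum_{u=1}^\mu r_u(B).
\end{equation}
Both minima are over feasible sets. Capacities and feasible sets depend only on the weights. Hence, using a minimizer of $\Lambda_\Pi$ in $D_\Pi$, we obtain
\begin{equation}\label{eq:half}
0\le\E D_\Pi\le\tfrac12\E\Lambda_\Pi .
\end{equation}

\subsection{The slack and the optimum of the full problem}

\begin{lemma}\label{lem:K}
For every $\delta\ge1$ we have $\E\varphi(K)\le0.032(\delta-1)$ and $\E K\le2\delta/7$.
\end{lemma}

\begin{proof}
The greedy algorithm at the root is a run from $\delta$. By \textsc{Lemma} \ref{lem:run}, $\E S=(1+1/\delta)^\delta$ and
\[
\E K-\E\varphi(K)=\delta-\psi(\delta)=(\delta-1)/4.
\]
So the second claim follows from the first. We have $\E(W(S)\mid K)=(\delta+1+K)/2$ and $W([S])=\delta-K+W(S)$. Wald's identity then gives $\E K=3\delta+1-(\delta+1)(1+1/\delta)^\delta$.

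For $\delta=1,2,3,4$ this yields $\E\varphi(K)=0,\,0,\,1/54,\,11/256$, and the claim holds. In general, $(1+1/\delta)^{\delta+1/2}\ge e$ and $\sqrt{\delta(\delta+1)}\ge\delta+\frac12-\frac1{8\delta}$. Hence, for $\delta\ge5$,
\[
\E\varphi(K)\le\Big(\frac{11}4-e\Big)\delta+\frac54-\frac e2+\frac e{8\delta}\le0.032\,\delta-0.04 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:opt}
For every $\delta\ge1$,
\[
2\,\E Z^*\le\delta\mu-\frac{\delta-1}2-e^{-2}\delta\Big(\ln\frac\delta{24}\Big)_+ .
\]
\end{lemma}

\begin{proof}
Let $D'=\min_B\sum_{u=2}^\mu T(u)r_u(B)\ge0$, the minimum being over the feasible sets of the root. Then $D_{\Pi_0}\ge T(1)(\delta-W(1))+D'$, and the first summand has mean $(\delta-1)/4$. Since $2\E Z^*=\delta\mu-2\E D_{\Pi_0}$, by Jensen's inequality it suffices to prove that
\begin{equation}\label{eq:ann}
\E\exp(-e^2D'/\delta)\le\sqrt{24/\delta}.
\end{equation}
For $x\in[0,1]$, concavity gives $\E e^{-e^2xT(u)}\le(\E e^{-e^2T(u)})^x\le e^{-2x}$. Thus the left side of \eqref{eq:ann} is at most
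\[
\sum_{B\subseteq[\mu]}\E\Big(\exp\Big(-\frac2\delta\sum_{u=2}^\mu r_u(B)\Big);\ W(B)\le\delta\Big).
\]
The empty set contributes $e^{-2\delta}$. For any other feasible set, put $a=(\min B-2)_+$ and $y=\delta-W(B)$. Both lie in $\{0,\dots,\delta-1\}$, and
\[
\sum_{u=2}^\mu r_u(B)=a\delta+(\delta-a)y+\sum_{i\in B,\ i>a+2}(i-a-2)W(i),\qquad a\delta+(\delta-a)y\ge\delta\max\{a,y\}.
\]
Given all the weights except $W(\min B)$, each value of $y$ has probability at most $1/\delta$. Also $\E e^{-2lW(i)/\delta}\le1/(2l)$ for $l\ge1$. There are three choices of $B\cap[a+2]$ if $a=0$, and one otherwise. With $q=e^{-2}$, the nonempty sets therefore contribute at most
\[
\frac1\delta\Big(2\sum_{y\ge0}q^y+\sum_{a,y\ge0}q^{\max\{a,y\}}\Big)\prod_{l=1}^{\delta-1}\Big(1+\frac1{2l}\Big).
\]
The first parenthesis equals $\frac2{1-q}+\frac{1+q}{(1-q)^2}<3.84$. The product is at most $\sqrt{3\delta/2}$, as one sees by using $(1+\frac1{2l})^2\le\frac{2l+1}{2l-1}$ for $l\ge2$. Finally, $e^{-2\delta}\le0.14/\sqrt\delta$ and $3.84\sqrt{3/2}+0.14<\sqrt{24}$.
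\end{proof}

\subsection{The residual problem}

The next problem describes how well a slack can be filled with items that have not yet been examined.

\begin{definition}\label{def:F}
Let $Y(1),Y(2),\dots$ be independent and uniform on $[\delta]$. For integers $0\le k\le\delta$ and $0\le n\le2\delta$, put
\[
F(k,n)=\min_B\sum_{j=0}^{n-1}\big(k-Y(B\cap[j])\big)=\min_B\big\{\delta\,c(B)+n\,(k-Y(B))\big\}.
\]
Here $B$ ranges over the subsets of $[n]$ with $Y(B)\le k$, and $c(j)=jY(j)/\delta$ is the \textbf{cost} of item $j$. We write $t=kn/\delta$ for the expected number of items of weight at most $k$.
\end{definition}

\begin{lemma}\label{lem:mom}
For $p\in\{1,2\}$ and $n\ge1$,
\[
\|F(k,n)\|_p\le k+(p+1)\,\delta\ln\Big(1+\frac{k(n-1)}{(p+1)\delta}\Big).
\]
\end{lemma}

\begin{proof}
Scan the items in order and pack each one that fits. Let $x_j$ be the capacity left after $j$ items and let $s_j=\|x_j\|_p$. Then $F(k,n)\le\sum_{j<n}x_j$, and
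\[
\E(x_{j+1}^p\mid x_j=x)=x^p\Big(1-\frac x\delta\Big)+\frac1\delta\sum_{y<x}y^p\le x^p-\frac{p\,x^{p+1}}{(p+1)\delta}.
\]
By the inequalities of Jensen and Bernoulli, $s_{j+1}\le s_j\big(1-\frac{s_j}{(p+1)\delta}\big)$. Taking reciprocals as long as $s_{j+1}>0$, we get $s_j\le k/\big(1+\frac{jk}{(p+1)\delta}\big)$. The sum over $1\le j<n$ is at most the integral of this bound over $[0,n-1]$.
\end{proof}

We shall use the classical integrals
\begin{equation}\label{eq:FD}
\int_0^\infty\ln(1+e^{-\beta x})\,dx=\frac{\pi^2}{12\beta},\qquad
\int_0^\infty x\,q_\beta(x)\,dx=\frac{\pi^2}{12\beta^2},\qquad
\int_0^\infty\mathrm{Ent}(q_\beta(x))\,dx=\frac{\pi^2}{6\beta},
\end{equation}
where $q_\beta(x)=1/(1+e^{\beta x})$ and $\mathrm{Ent}(q)=-q\ln q-(1-q)\ln(1-q)$. These are the Fermi--Dirac integrals familiar from the enumeration of partitions into distinct parts.

\begin{lemma}\label{lem:block}
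Let $\gamma'>\gamma$. Let $I$ be the set of integers in $(a,Ra]$, where $a\ge1$ and $Ra\le2\delta$, and put $N_I=\#\{B\subseteq I:c(B)\le\gamma'\ln R\}$. There is $\eta=\eta(\gamma')>0$ such that $\Prob(N_I\ge R^{1+\eta})\to1$ as $R\to\infty$, uniformly in $a$ and $\delta$.
\end{lemma}

\begin{proof}
Choose $0<\beta<\pi^2/6$ with $\pi^2/(12\beta^2)<\gamma'$. Approximating \eqref{eq:FD} by Riemann sums, we find $s,\eta>0$ and $i_0$ such that the numbers $q_i=q_\beta(is)$ satisfy
\[
\sum_{i=1}^{i_0}s\,\mathrm{Ent}(q_i)>1+\eta,\qquad\sum_{i=1}^{i_0}is^2q_i<\gamma'.
\]
For fixed $x$, the number of $j\in I$ with $c(j)\le x$ has mean
\[
\sum_{j\in I}\min\{1,\lfloor x\delta/j\rfloor/\delta\}=x\ln R+O_x(1),
\]
because $\#I\le2\delta$. Its variance is at most its mean. So the number $\nu_i$ of items with cost in $((i-1)s,is]$ is $(s+o_P(1))\ln R$, uniformly in $a$ and $\delta$.

Select $\lfloor q_i\nu_i\rfloor$ items from the $i$-th class, for each $i\le i_0$. With high probability every such selection costs at most $\gamma'\ln R$. By Stirling's formula, the logarithm of the number of selections is $\big(\sum_is\,\mathrm{Ent}(q_i)+o_P(1)\big)\ln R$.
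\end{proof}

\begin{theorem}\label{thm:F}
If $k\le\delta$, $n\le2\delta$ and $t=kn/\delta\to\infty$, then $F(k,n)/(\delta\ln t)\to\gamma$ in probability.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $0<\gamma'<\gamma$. Let $\beta=\pi^2/6$ and $2\eta=\frac12-\beta\gamma'>0$. Call $B\subseteq[n]$ cheap if $c(B)\le\gamma'\ln t$ and each of its weights is at most $k$. The number $N$ of cheap sets satisfies
\[
\ln N\le\beta\gamma'\ln t+\sum_{j\le n}\xi_j,\qquad \xi_j=\mathbf 1_{\{Y(j)\le k\}}\ln(1+e^{-\beta c(j)})\in[0,1].
\]
By \eqref{eq:FD}, $\E\xi_j\le\min\{k/\delta,1/(2j)\}$. Thus the mean and the variance of $\sum_j\xi_j$ are at most $\frac12\ln t+O(1)$, and $N\le t^{1-\eta}$ with high probability.

Suppose that $F(k,n)\le\gamma'\delta\ln t$, and let $B$ be a minimizer. It is cheap, and it is nonempty because the empty set has value $\delta t$. The two expressions for $F$ show that
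\[
j:=\min B\le(\delta/k)\ln t,\qquad 0\le k-Y(B)\le(\delta/n)\ln t .
\]
Fix $j$ and condition on all the weights except $Y(j)$. These determine the cheap sets that avoid $j$, and $B\setminus\{j\}$ must be one of them. If there are at most $t^{1-\eta}$ such sets, then at most $t^{1-\eta}\cdot3(\delta/n)\ln t$ values of $Y(j)$ are compatible with the last inequalities. Summing over $j$, we get
\[
\Prob\big(F(k,n)\le\gamma'\delta\ln t\big)\le\Prob(N>t^{1-\eta})+3t^{-\eta}\ln^2t\longrightarrow0 .
\]

\emph{Upper bound, step 1: a family of cheap sets.} Fix $\gamma'>\gamma$. Put $b=\gamma'\ln R$ and $\theta=1/\ln R$. In \textsc{Lemma} \ref{lem:block} we always have $N_I\ge1$, so
\[
\E(R/N_I)^\theta\le e^{-\eta}+e\,\Prob(N_I<R^{1+\eta}).
\]
Fix $R\ge e$ so large that $b\ge1$ and that this quantity is at most some $\chi<1$, for all admissible $I$ and $\delta$.

Let $\lambda$ be the largest integer with $R^\lambda\le t/(10b)$. For $\ell\in[\lambda]$, let $I_\ell$ be the set of integers in $(nR^{-\ell},nR^{1-\ell}]$. These blocks are admissible, since $t\le n\le2\delta$. Let $\mathcal B_\ell=\{B\subseteq I_\ell:c(B)\le b\}$ and $N_\ell=\#\mathcal B_\ell$. A member of $\mathcal B_\ell$ weighs at most $b\delta R^\ell/n$. Hence every union $B=B_1\cup\dots\cup B_\lambda$ with $B_\ell\in\mathcal B_\ell$ satisfies
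\begin{equation}\label{eq:union}
c(B)\le\lambda b\le\gamma'\ln t,\qquad Y(B)\le2b\delta R^\lambda/n\le k/5 .
\end{equation}

\emph{Step 2: their weights are well spread.} Let $\sigma=\lceil\delta/n\rceil\le3\delta/n$. Given the weights, draw two such unions $B,B'$ independently and uniformly. Let $Q$ be the conditional probability that $|Y(B)-Y(B')|<\sigma$. Classifying by the largest $\ell$ with $B_\ell\ne B'_\ell$, we have
\[
Q=\sum_{\ell=0}^\lambda Q_\ell\prod_{i>\ell}N_i^{-1}.
\]
Here $Q_0=1$, and for $\ell\ge1$ the term $Q_\ell$ is the conditional probability that $B_\ell\ne B'_\ell$ and $\big|\sum_{i\le\ell}(Y(B_i)-Y(B'_i))\big|<\sigma$. It depends only on the weights in $I_1,\dots,I_\ell$.

To bound $\E Q_\ell$, condition on the weights and the choices in the blocks $i<\ell$. Bound the probability $N_\ell^{-2}$ of choosing any given pair by $1$. Consider fixed distinct sets $E,E'\subseteq I_\ell$ and an index $j$ in their symmetric difference. For this pair to contribute, each other item of $E\cup E'$ must weigh at most $b\delta R^\ell/n$. For each item this has probability at most $p=bR^\ell/n$. Given those weights, $Y(j)$ must take one of at most $2\sigma$ values. We now sum over $j$, over the set containing $j$, and over the three ways in which any other item can belong to $E\cup E'$. Since $\#I_\ell\le nR^{1-\ell}$, this gives
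\[
\E Q_\ell\le2\,\#I_\ell\,\frac{2\sigma}\delta\,(1+3p)^{\#I_\ell}\le C_RR^{-\ell},\qquad C_R=12Re^{3bR}.
\]
The function $x^\theta$ is subadditive and concave, and the blocks are independent. Therefore
\[
\E(R^\lambda Q)^\theta\le\sum_{\ell=0}^\lambda\E(R^\ell Q_\ell)^\theta\prod_{i>\ell}\E(R/N_i)^\theta\le\frac{C_R^\theta}{1-\chi}.
\]
As $R$ is fixed, it follows that $tQ=O_P(1)$.

Let $\mathcal G$ be the set of all integers $k-Y(B)-z$, where $B$ is a union as above and $0\le z<\sigma$. If $B$ and $z$ are drawn uniformly, two independent copies of this integer coincide with probability at most $Q/\sigma$. The Cauchy--Schwarz inequality gives $\#\mathcal G\ge\sigma/Q\ge k/(tQ)$. Thus $k/\#\mathcal G=O_P(1)$.

\emph{Step 3: one more item completes the filling.} For large $t$ we have $\sigma\le3k/t\le k/5$, so $\mathcal G\subseteq(k/2,k]$. Call an item heavy if it weighs more than $k/2$. Reveal which items are heavy, and reveal the weights of the others. By \eqref{eq:union}, this determines the families $\mathcal B_\ell$ and the set $\mathcal G$. The heavy weights remain independent and uniform on the integers of $(k/2,\delta]$. So each of them lies in $\mathcal G$ with probability at least $\#\mathcal G/\delta$.

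Let $J=\lceil(\delta/k)\sqrt{\ln t}\,\rceil$. Then $J\to\infty$, and $J\le n$ for large $t$. Each item is heavy with probability at least $1/2$, so with high probability at least $J/4$ of the first $J$ items are heavy. In that case, the conditional probability that none of them has its weight in $\mathcal G$ is at most $\exp(-J\,\#\mathcal G/(4\delta))=o_P(1)$.

Hence, with high probability, there are a heavy item $j\le J$ and a union $B$ such that $0\le k-Y(B)-Y(j)<\sigma$. By \eqref{eq:union}, $j\notin B$. The set $B\cup\{j\}$ shows that
\[
F(k,n)\le\gamma'\delta\ln t+Jk+n\sigma=(\gamma'+o(1))\,\delta\ln t .\qedhere
\]
\end{proof}

\begin{definition}[The Poisson knapsack]
Let $(x_i,y_i)$ be the points of a Poisson process of intensity $t\ge0$ on the unit square. Define
\[
v(t)=\E\max\Big\{\sum_{i\in B}x_iy_i:\ \sum_{i\in B}x_i\le1\Big\},\qquad f(t)=t\,(1-v(t)).
\]
\end{definition}

The function $v$ is a Poisson mixture of a bounded, nondecreasing and nonconstant sequence. So it is continuous and strictly increasing. Moreover $v(0)=0$ and $v(t)\le1-e^{-t}$.

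\begin{corollary}\label{cor:F}
\begin{enumerate}[(i)]
\item As $t\to\infty$, $f(t)\sim\gamma\ln t$. Moreover, $f(t)\asymp\ln(1+t)$ on $(0,\infty)$, and $f(t')\sim f(t)$ whenever $t'\sim t$.
\item If $k\le\delta$, $n\le2\delta$ and $k,n\to\infty$, then $\E F(k,n)\sim\delta f(kn/\delta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose first that $k,n\to\infty$ and $t=kn/\delta\to t_0\in[0,\infty)$. We have
\[
\frac{F(k,n)}{kn}=1-\max_{Y(B)\le k}\sum_{j\in B}\frac{Y(j)}k\Big(1-\frac jn\Big).
\]
The number of points $(Y(j)/k,1-j/n)$ with $Y(j)\le k$ converges in law to a Poisson variable of mean $t_0$. Given their number, these points, listed in random order, converge in law to independent uniform points of the square. The maximum is a bounded function of the points, continuous outside a null set. Hence $\E F(k,n)/(kn)\to1-v(t_0)>0$, which is (ii) in this case.

If $t\to\infty$, then \textsc{Theorem} \ref{thm:F} and the case $p=2$ of \textsc{Lemma} \ref{lem:mom} give $\E F(k,n)\sim\gamma\delta\ln t$. Now let $t_i\to\infty$, and take $k_i=n_i=\lfloor\sqrt{t_i\delta_i}\rfloor$. By the first case we can choose $\delta_i\ge t_i$ so large that $|k_in_i/\delta_i-t_i|\le1$ and $|\E F(k_i,n_i)/\delta_i-f(t_i)|\le1$. Therefore $f(t_i)\sim\gamma\ln t_i$, which also completes (ii). The other claims follow because $f$ is continuous and positive on $(0,\infty)$, with $f(t)\sim t$ at zero.
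\end{proof}

\section{Probabilistic Analysis of a D\&C Subproblem}

In this section $\Pi$ is the subproblem at a fixed position of depth $d$ in the infinite binary tree, and $m=2^d$.

\subsection{Setting the random subproblems}

The child of $\Pi$ that contains $S_\Pi$ will be called \textbf{blocked}. Its share is smaller than $W(S_\Pi)$, so its greedy algorithm packs no new item. Its split item is $S_\Pi$ and its slack is its share. The other child will be called \textbf{open}. Its greedy algorithm packs its part of $A_\Pi$, and then examines the items $S_\Pi+m,S_\Pi+3m,\dots$

Let $\F_d$ be the $\sigma$-field generated by the greedy sets of depth at most $d$ and by the weights of their items. It determines the capacities, split items and slacks up to that depth.

\begin{lemma}\label{lem:fresh}
Given $\F_d$, the weights of the items outside the greedy sets of depth $d$ are independent. Each $W(S_\Pi)$ with $d(\Pi)=d$ is uniform on $\{k+1,\dots,\delta\}$, for some $\F_d$-measurable $k\le K$. All the others are uniform on $[\delta]$. In particular, the open child of $\Pi$ performs a run from its share, and this share is at most $\delta/2$.
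\end{lemma}

\begin{proof}
We claim that an atom of $\F_d$ fixes the weights of the packed items, imposes one condition $W(S_\Pi)>k$ with $k\le K$ on each split item, and imposes nothing else. This is clear for $d=0$. In passing to the next depth, a blocked child adds no condition. An open child examines only unconstrained items. It fixes the weights of those it packs, and it requires the next weight to exceed its slack. This proves the claim. So each atom is a product event, and the distributions follow. Every share is at most $\lceil K/2\rceil\le\delta/2$.
\end{proof}

The part of $\sum_ur_u(A_\Pi)$ that precedes the split item is bounded by
\[
\Gamma_\Pi=\sum_{u=1}^{S_\Pi-1}r_u(A_\Pi)=\sum_{i\in A_\Pi}(i-1)W(i)+(S_\Pi-1)K_\Pi .
\]
Let $n_\Pi=\lfloor(\mu-S_\Pi+1)_+/m\rfloor$, and note that $n_\Pi\le\delta/m$. Let $F_\Pi$ be the function of \textsc{Definition} \ref{def:F} for the weights $Y(j)=W(S_\Pi+jm)$. Given $\F_d$ and $W(S_\Pi)$, these weights are independent and uniform on $[\delta]$.

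\begin{lemma}\label{lem:sand}
\begin{enumerate}[(i)]
\item With $B$ ranging over the feasible subsets of $A_\Pi\cup\{S_\Pi\}$,
\[
m\min_BF_\Pi(C_\Pi-W(B),n_\Pi)\le\Lambda_\Pi\le\Gamma_\Pi+mF_\Pi(K_\Pi,n_\Pi+1).
\]
\item We have $\sum_{d(\Pi)=d}\E\Gamma_\Pi\le\big(\frac14+\frac m2\big)\delta$. If $m\le\delta$, then $\E\Gamma_\Pi\le2\delta(d+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For any feasible set, $r_u$ is constant on each interval $S_\Pi+jm\le u<S_\Pi+(j+1)m$, $j\ge0$. The first $n_\Pi$ of these intervals lie in $[\mu]$. This gives the lower bound, where $B$ is the part of the feasible set that lies in $[S_\Pi]$. The first $n_\Pi+1$ intervals cover every $u$ with $S_\Pi\le u\le\mu$. Adding to $A_\Pi$ the items of a minimizer of $F_\Pi(K_\Pi,n_\Pi+1)$ then gives the upper bound.

(ii) By \textsc{Lemma} \ref{lem:run}(i), $\E\Gamma_{\Pi_0}\le3\delta/4$. Let $y=k_0>\dots>k_N$ be the run of the open child of $\Pi$. Its $j$-th item is $S_\Pi+(2j-1)m$, so summation by parts gives
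\[
\Gamma_{\rm left}+\Gamma_{\rm right}=\Gamma_\Pi+m\Big(y+2\sum_{j=1}^Nk_j\Big).
\]
Since $y\le\delta/2$, the last term has conditional mean at most $\frac74my$. The shares $y$ of one level add up to at most $K$. Hence the sum in the statement is at most $\frac34\delta+\frac74(m-1)\E K$, and \textsc{Lemma} \ref{lem:K} gives the first claim. For the second, an ancestor of depth $j<d$ has $y\le\lceil\delta/2^{j+1}\rceil\le\delta/2^j$. So each step along the path adds at most $\frac74\delta$ in expectation.
\end{proof}

An optimal solution of $\Pi$ may discard greedy items. To control this, let $\kappa_\Pi$ be the least value of $C_\Pi-W(B)$ over the feasible sets $B\subseteq A_\Pi\cup\{S_\Pi\}$ other than $A_\Pi$. Put $\kappa_\Pi=\infty$ if there is no such set.

\begin{lemma}\label{lem:tight}
If $\delta\to\infty$ and $m\le\delta^{3/4}$, then $\#A_\Pi$, $S_\Pi/m$, $\delta/(mK_\Pi)$ and $\delta/\kappa_\Pi$ are all $O_P(1)$.
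\end{lemma}

\begin{proof}
The path from the root to $\Pi$ has at most one run at each depth $j\le d$, and this run starts from at most $2^{1-j}\delta$. Let $N_j$ be the number of items it packs, with $N_j=0$ if there is no run. By \textsc{Lemma} \ref{lem:run}(i), $\E\sum_jN_j\le4e$. The first two claims follow from
\[
\#A_\Pi\le\sum_jN_j,\qquad S_\Pi\le m+\sum_j2^jN_j\le m\Big(1+\sum_jN_j\Big).
\]

Fix $\varepsilon>0$. Call a run bad if it packs some item, and it either ends below $\varepsilon\delta$ or packs an item of weight at most $\varepsilon\delta$. A run examines at most $e$ items on average. So, by \textsc{Lemma} \ref{lem:run}(i), the probability of a bad run on the path is at most
\[
\sum_{j\ge0}\min\{2^{1-j},\,e(2\varepsilon+1/\delta)\}.
\]
This tends to zero when $\delta\to\infty$ and then $\varepsilon\to0$.

Suppose that no run is bad. The root packs an item, so there is a last run that does so, and it ends at $\varepsilon\delta$ or above. After it the slack is only halved and rounded, whence $K_\Pi\ge\lfloor\varepsilon\delta/m\rfloor$. Since $\delta/m\to\infty$, the third claim follows. Moreover, $C_\Pi-W(B)>\varepsilon\delta$ for every proper subset $B$ of $A_\Pi$.

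It remains to treat the sets $B$ that contain $S_\Pi$. By \textsc{Lemma} \ref{lem:fresh} and $\delta-K\ge W(1)$, the conditional probability given $\F_d$ that one of them has $0\le C_\Pi-W(B)\le\varepsilon\delta$ is at most $2^{\#A_\Pi}(\varepsilon\delta+1)/W(1)$. As $2^{\#A_\Pi}\delta/W(1)=O_P(1)$, the last claim follows.
\end{proof}

\subsection{The expected loss of a subproblem}

\begin{theorem}\label{thm:node}
Let $\tau=\delta/m^2$. As $\delta\to\infty$, uniformly over the vertices with $m\le\delta^{3/4}$,
\[
\E D_\Pi\sim\frac{m\delta}2\,\E f(K_\Pi/m)\asymp m\delta\ln(1+\tau).
\]
If moreover $\tau\to\infty$, then $\E D_\Pi\sim\frac\gamma2m\delta\ln\tau$.
\end{theorem}

\begin{proof}
We may assume that $\tau$ converges in $[0,\infty]$. Put $b=\delta\ln(1+\tau)$ and $n=n_\Pi$. By \eqref{eq:slack}, $K_\Pi/m\le2\tau$. By \textsc{Lemma} \ref{lem:tight}, $\tau/(K_\Pi/m)=O_P(1)$. So \textsc{Corollary} \ref{cor:F}(i) gives $\delta\,\E f(K_\Pi/m)\asymp b$, and also $\E f(K_\Pi/m)\sim\gamma\ln\tau$ when $\tau\to\infty$. Only the first equivalence remains to be proved. We note that
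\begin{equation}\label{eq:negl}
\delta(d+1)=o(mb).
\end{equation}
Indeed, if $m\le\delta^{1/4}$ then $m\ln(1+\tau)\ge\frac12(d+1)\ln\delta$. Otherwise $m\ln(1+\tau)\ge\min\{m,\delta/m\}\ln2\ge\delta^{1/4}\ln2$.

\emph{Keeping the greedy set.} By \textsc{Lemma} \ref{lem:tight}, $K_\Pi\to\infty$ in probability and $n=(1+o_P(1))\delta/m$. Hence, for $n'\in\{n,n+1\}$, \textsc{Corollary} \ref{cor:F} gives
\[
\E\big(F_\Pi(K_\Pi,n')\mid\F_d\big)=(1+o_P(1))\,\delta f(K_\Pi/m).
\]
By \textsc{Lemma} \ref{lem:mom} and $1/m\le\min\{1,\tau\}$, the conditional $L^2$ norm of $F_\Pi(K_\Pi,n')$ is at most an absolute constant times $b$. Therefore
\begin{equation}\label{eq:EF}
\E F_\Pi(K_\Pi,n')=\delta\,\E f(K_\Pi/m)+o(b).
\end{equation}

\emph{Changing the greedy set.} The minimum in \textsc{Lemma} \ref{lem:sand}(i) involves $O_P(1)$ sets $B\ne A_\Pi$. Each of them leaves a capacity between $\kappa_\Pi$ and $\delta$. So its parameter $t$ satisfies $\ln t=\ln(\delta/m)+O_P(1)$. We apply \textsc{Theorem} \ref{thm:F} conditionally on $\F_d$ and $W(S_\Pi)$. It shows that all these terms of the minimum are at least $(\gamma-o_P(1))\delta\ln(\delta/m)$.

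On the other hand, $F_\Pi(K_\Pi,n)\le(\gamma+o_P(1))\delta\ln(\delta/m)$. If $\tau\to\infty$, this follows from the same theorem and $\tau\le\delta/m$. If $\tau$ is bounded, it follows from $F_\Pi(K_\Pi,n)\le K_\Pi n\le2\delta\tau$. So the minimum equals $(1-o_P(1))F_\Pi(K_\Pi,n)$. By the $L^2$ bound, its mean is also given by the right side of \eqref{eq:EF}. Now \textsc{Lemma} \ref{lem:sand} and \eqref{eq:negl} give
\[
\E\Lambda_\Pi\sim m\delta\,\E f(K_\Pi/m).
\]

\emph{Restoring the increments.} For $\varepsilon>0$, let $\Xi_\varepsilon=\sup_{j\ge0}\sum_{u\le j}\big(\frac{1-\varepsilon}2-T(u)\big)$. Its mean is finite by Hoeffding's inequality, and does not depend on $\delta$. Since $r_u(B)$ is nonincreasing with values in $[0,\delta]$, summation by parts in \eqref{eq:loss} gives
\[
D_\Pi\ge\tfrac{1-\varepsilon}2\Lambda_\Pi-\delta\,\Xi_\varepsilon .
\]
Together with \eqref{eq:half} and \eqref{eq:negl}, this shows that $\E D_\Pi\sim\frac12\E\Lambda_\Pi$.
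\end{proof}

\section{Performance Estimates for the Divide-and-Conquer Method}

The capacities of the leaves of any tree add up to $\delta$. Hence
\begin{equation}\label{eq:tree}
Z^*_\T=\delta G(1)-\sum_{L\text{ leaf of }\T}D_L .
\end{equation}

\subsection{Quality certificates for every capacity}

\begin{theorem}\label{thm:cert}
Assume \textsc{Hypothesis} \ref{hyp}, with any $\delta\ge1$. Let $\T$ be any D\&C tree, possibly depending on the instance.
\begin{enumerate}[(i)]
\item We have $\rho(\T)\ge3/4$.
\item If the height of $\T$ is at most $h$, where $h\ge1$, and $m=2^h$, then
\[
\rho(\T)\ge1-\frac1{\delta+1}\Big(m+2m^2\ln\Big(1+\frac\delta{7m^2}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $H=\lceil\log_2\delta\rceil$, and let $A$ be the union of the greedy sets of depth $H$. By \eqref{eq:mono}, $A\cap V_\Pi$ is feasible for every vertex $\Pi$. Indeed, if $d(\Pi)\ge H$ it is contained in $A_\Pi$. Otherwise it is the union of the greedy sets of descendants whose capacities add up to $C_\Pi$. Thus $Z^*_\T\ge P(A)$ for all trees simultaneously.

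Put $\omega(i)=(\mu+1-i)_+=2\E G(i)$, and define
\[
M_d=\sum_{d(\Pi)=d}\Big(\sum_{i\in A_\Pi}\omega(i)W(i)+\omega(S_\Pi)\varphi(K_\Pi)\Big).
\]
At depth $H$ every slack is $0$ or $1$, and $\varphi$ vanishes at both values. Since $A$ depends only on the weights, $\E M_H=2\E P(A)$. For the run of the root we have $M_0=\sum_j\omega(j)a_j$. So \textsc{Lemma} \ref{lem:run}(ii) gives
\begin{equation}\label{eq:M0}
\E M_0\ge\Big(\mu-\frac12\Big)\psi(\delta)=\frac34\delta\mu-\frac{\delta-1}8 .
\end{equation}

Consider a vertex $\Pi$ of depth $d$. Let $x$ and $y$ be the shares of its blocked and open children. By \textsc{Lemma} \ref{lem:run}(iii), $\varphi(K_\Pi)-\varphi(x)=\alpha\psi(y)$ for some $\F_d$-measurable $\alpha\in[0,1]$. Let $a_j$ refer to the run of the open child. The contribution of $\Pi$ to $M_{d+1}-M_d$ is
\[
\sum_{j=1}^{N+1}\omega\big(S_\Pi+(2j-1)2^d\big)a_j-\alpha\,\omega(S_\Pi)\psi(y).
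\]
The sum is nonnegative, so multiplying it by $\alpha$ cannot increase it. Since $\omega$ is $1$-Lipschitz, the contribution is at least
\[
\alpha\,\omega(S_\Pi)\Big(\sum_ja_j-\psi(y)\Big)-\alpha\,2^d\sum_j(2j-1)a_j .
\]
We apply \textsc{Lemmas} \ref{lem:run}(ii) and \ref{lem:fresh}. The first term has conditional mean zero. Because $y\le\delta/2$, the conditional mean of $\sum_j(2j-1)a_j$ is at most $\frac75\psi(y)$. So the conditional mean of the contribution is at least $-\frac75\,2^d\alpha\psi(y)\ge-\frac75\,2^d\varphi(K_\Pi)$.

By \eqref{eq:slack} we have $K_\Pi-1\le(K-1)/2^d$, and hence $2^d\sum_{d(\Pi)=d}\varphi(K_\Pi)\le\varphi(K)$. \textsc{Lemma} \ref{lem:K} now gives $\E M_{d+1}\ge\E M_d-0.045(\delta-1)$. With \eqref{eq:M0}, we obtain
\[
2\,\E Z^*_\T\ge\frac34\delta\mu-(\delta-1)\Big(\frac18+0.045H\Big).
\]
Compare this with \textsc{Lemma} \ref{lem:opt}. Since $\frac34e^{-2}>0.1$, it suffices to check that
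\[
0.045H\le0.25+0.1\Big(\ln\frac\delta{24}\Big)_+ .
\]
This is clear for $H\le5$. For $H\ge6$ we use $\delta>2^{H-1}$. The right side is then at least
\[
0.25+0.1\ln\tfrac43+0.1(H-6)\ln2\ \ge\ 0.27+0.045(H-6)=0.045H .
\]

(ii) By \eqref{eq:mono} we may take $\T=\T_h$. We combine \textsc{Lemma} \ref{lem:sand} with the case $p=1$ of \textsc{Lemma} \ref{lem:mom} and with $n_L\le\delta/m$. This gives
\[
\sum_L\E\Lambda_L\le\Big(\frac14+\frac m2\Big)\delta+m\sum_L\E\Big(K_L+2\delta\ln\Big(1+\frac{K_L}{2m}\Big)\Big).
\]
There are $m$ leaves, and $\sum_L\E K_L\le2\delta/7$. By concavity, the right side is at most
\[
\delta\Big(\frac14+\frac{11}{14}m+2m^2\ln\Big(1+\frac\delta{7m^2}\Big)\Big).
\]
For $m\ge2$ we have $\frac14+\frac{11}{14}m\le m$. The claim follows from \eqref{eq:half}, \eqref{eq:tree} and $\E Z^*\le\delta\,\E G(1)=\delta\mu/2$.
\end{proof}

\begin{table}[h]
\centering
\begin{tabular}{l|cccc}
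\hline
Height of the complete tree & 1 & 2 & 3 & 4\\
\hline
Approximate lower estimate of \cite{MM2} & 79.72 & 63.55 & 50.66 & 50.00\\
Bound of \textsc{Theorem} \ref{thm:cert} for $\delta=1023$, rounded down & 96.9 & 92.3 & 84.3 & 75.8\\
Limit as $\delta\to\infty$ & 100 & 100 & 100 & 100\\
\hline
\end{tabular}
\caption{Estimates for $100\,\rho(\T_h)$.}
\end{table}

\subsection{Asymptotic performance of a Divide-and-Conquer tree}

\begin{definition}[The limiting slack]
A \textbf{continuous run} from $x\in[0,1]$ subtracts from $x$ independent variables, uniform on $(0,1)$, and stops at the first one that does not fit. Let $X_0$ be the final value of a continuous run from $1$. Given $X_0,\dots,X_d$, toss a fair coin. According to the result, $X_{d+1}$ is either $X_d/2$ or the final value of a new continuous run from $X_d/2$. The sequence $2^dX_d$ is nonincreasing, and we define
\[
U=\lim_{d\to\infty}2^dX_d,\qquad\Psi(\tau)=\E\big(U\,(1-v(\tau U))\big),\quad\tau\ge0 .
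\]
\end{definition}

\begin{lemma}\label{lem:Psi}
\begin{enumerate}[(i)]
\item Let $\delta\to\infty$ and $h\to\infty$ with $2^h\le\delta^{3/4}$. If $L$ is a uniformly chosen leaf of $\T_h$, independent of the instance, then $2^hK_L/\delta\to U$ in law.
\item The function $\Psi$ is continuous and strictly decreasing. It satisfies $\Psi(0)=1/4$, and $\Psi(\tau)\sim\gamma\ln\tau/\tau$ as $\tau\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Represent the weights as $\lceil\delta\xi\rceil$, with $\xi$ uniform on $(0,1)$. If $k/\delta\to x$, then the final value of a run from $k$, divided by $\delta$, converges almost surely to the final value $X$ of a continuous run from $x$.

(i) At each step, the path to $L$ takes the blocked or the open child with equal probabilities, independently of the past. Fix $J$, and let $K'$ be the slack at depth $J$ of this path. By \textsc{Lemma} \ref{lem:fresh}, $K'/\delta\to X_J$ in law. With probability at least $1-\sum_{j>J}2^{1-j}$, no deeper run on the path packs an item. In that case $|2^hK_L-2^JK'|\le2^h=o(\delta)$. Now let $J\to\infty$.

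(ii) Passing to the limit in the identity of \textsc{Lemma} \ref{lem:run}(ii), we get $\E(X-X^2/4)=x-3x^2/4$. Hence $\E(X_0-X_0^2/4)=1/4$, and
\[
2\,\E\Big(X_{d+1}-\frac{X_{d+1}^2}4\,\Big|\,X_d=x\Big)=\Big(\frac x2-\frac{x^2}{16}\Big)+\Big(\frac x2-\frac{3x^2}{16}\Big)=x-\frac{x^2}4 .
\]
So $2^d(X_d-X_d^2/4)$ is a bounded martingale. Its limit is $U$, because $X_d\le2^{-d}$. Thus $\Psi(0)=\E U=1/4$.

Step $d$ subtracts something with probability at most $2^{-d}$. By the Borel--Cantelli lemma, $2^dX_d$ is eventually constant. Each $X_d$ is almost surely positive, so $0<U\le1$ almost surely. Continuity and strict monotonicity now follow from those of $v$. Finally, $\tau\Psi(\tau)=\E f(\tau U)\sim\gamma\ln\tau$, by \textsc{Corollary} \ref{cor:F}(i) and dominated convergence.
\end{proof}

\begin{theorem}\label{thm:asym}
Assume \textsc{Hypothesis} \ref{hyp}. The sums below are over the leaves of $\T$.
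\begin{enumerate}[(i)]
\item As $\delta\to\infty$, uniformly in $h\ge1$,
\[
1-\rho(\T_h)\sim\Psi(\delta/4^h)-\Psi(\delta).
\]
\item If $\T$ is a prescribed tree of height $h\ge1$ and $4^h=o(\delta)$, then
\[
1-\rho(\T)\sim\frac3{\pi^2\delta}\Big(\sum_L2^{d(L)}\ln\frac\delta{4^{d(L)}}-\ln\delta\Big).
\]
\item For all sufficiently large $\delta$ and all prescribed trees $\T$ of height at least one,
\[
1-\rho(\T)\asymp\Theta(\T):=\frac1\delta\sum_L2^{d(L)}\ln\Big(1+\frac\delta{4^{d(L)}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Delta(\T)=\sum_L\E D_L$ and $\Delta_0=\E D_{\Pi_0}$. By \textsc{Theorem} \ref{thm:node} and \textsc{Lemma} \ref{lem:Psi},
\[
\Delta_0\sim\frac\gamma2\delta\ln\delta\sim\frac{\delta^2}2\Psi(\delta).
\]
In particular $\E Z^*\sim\delta^2/2$, and \eqref{eq:tree} gives
\begin{equation}\label{eq:rho}
1-\rho(\T)\sim\frac2{\delta^2}\big(\Delta(\T)-\Delta_0\big).
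\end{equation}
By \eqref{eq:mono} and \textsc{Theorem} \ref{thm:node}, $\Delta(\T)\ge\Delta(\T_1)\sim4\Delta_0$. So there is no cancellation in \eqref{eq:rho}: the difference has the order of $\Delta(\T)$, and each term may be replaced by an asymptotic equivalent. Applying \textsc{Theorem} \ref{thm:node} to every leaf proves (ii).

Next we remove the deep vertices. Let $d_1=\lfloor\frac34\log_2\delta\rfloor$, and let $\Pi$ have depth $d_1$. Then $K_\Pi/2^{d_1}=O(\delta^{-1/2})$. Since $f(t)\sim t$ at zero, \textsc{Theorem} \ref{thm:node} gives $\E D_\Pi\sim\frac\delta2\E K_\Pi\asymp\delta^{5/4}$. By \eqref{eq:mono}, the leaves of any subtree rooted at $\Pi$ have a total profit between $P(A_\Pi)$ and $Z^*_\Pi$. Hence their total expected loss lies between $\E D_\Pi$ and $\frac12(\E\Gamma_\Pi+\mu\,\E K_\Pi)$. These two bounds are uniformly equivalent, because $\E\Gamma_\Pi=O(\delta\ln\delta)$. So cutting $\T$ at depth $d_1$ changes $\Delta(\T)$ by a factor $1+o(1)$, uniformly in $\T$.

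The same is true of $\Theta(\T)$. Indeed, a leaf of depth $d\ge d_1$ contributes $(1+o(1))2^{-d}$ to it, and the numbers $2^{-d(L)}$ of the leaves below $\Pi$ add up to $2^{-d_1}$. For the cut tree, \textsc{Theorem} \ref{thm:node} gives $\Delta\asymp\delta^2\Theta$. This proves (iii).

For (i) we must show that $\Delta(\T_h)\sim\frac12\delta^2\Psi(\tau)$, where $\tau=\delta/4^h$. We have $\Psi(\tau)\to1/4$ uniformly for $h\ge d_1$. By the cutting argument, we may therefore assume that $h\le d_1$. We may also assume that $\tau\to\tau_0\in[0,\infty]$. If $\tau_0=\infty$, then \textsc{Theorem} \ref{thm:node} and \textsc{Lemma} \ref{lem:Psi}(ii) give
\[
\Delta(\T_h)\sim\frac\gamma2\,4^h\delta\ln\tau\sim\frac{\delta^2}2\Psi(\tau).
\]
If $\tau_0<\infty$, then $h\to\infty$. For a uniformly chosen leaf $L$, put $U'=2^hK_L/\delta\in[0,2]$. \textsc{Theorem} \ref{thm:node} gives
\[
\Delta(\T_h)\sim\frac{4^h\delta}2\,\E f(\tau U')=\frac{\delta^2}2\,\E\big(U'(1-v(\tau U'))\big).
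\]
By \textsc{Lemma} \ref{lem:Psi}(i), the last expectation tends to $\Psi(\tau_0)>0$.
\end{proof}

\begin{corollary}\label{cor:phase}
Assume \textsc{Hypothesis} \ref{hyp}. Let $\delta\to\infty$ and $h=h(\delta)\ge1$.
\begin{enumerate}[(i)]
\item If $\delta/4^h\to\infty$, then $1-\rho(\T_h)\sim\dfrac3{\pi^2}\,\dfrac{4^h-1}\delta\,\ln\dfrac\delta{4^h}$, which tends to zero.
\item If $\delta/4^h\to\tau\in(0,\infty)$, then $\rho(\T_h)\to1-\Psi(\tau)\in(3/4,1)$.
\item If $\delta/4^h\to0$, then $\rho(\T_h)\to3/4$.
\end{enumerate}
In particular, $\inf_{\delta,\T}\rho(\T)=3/4$, and $\rho(\T_h)\to1$ if and only if $4^h=o(\delta)$.
\end{corollary}

\begin{proof}
Parts (ii) and (iii) follow from \textsc{Theorem} \ref{thm:asym}(i) and \textsc{Lemma} \ref{lem:Psi}(ii). For (i), the parenthesis in \textsc{Theorem} \ref{thm:asym}(ii) equals $(4^h-1)\ln(\delta/4^h)-\ln4^h$. The last term is negligible, since $\ln4^h\le4^h-1$. The infimum follows from (iii) and \textsc{Theorem} \ref{thm:cert}(i). The equivalence follows by passing to subsequences.
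\end{proof}

\section{Conclusions and Final Discussion}

We draw the following conclusions for the model of \textsc{Hypothesis} \ref{hyp}.
\begin{enumerate}[(i)]
\item The optimal certificate for the expected performance, over all capacities and all trees, is $3/4$. The certificate $1/2$ of \cite{MM2} remains optimal for individual instances (\textsc{Example} \ref{ex}).

\item The gain from $e-2$ to $3/4$ comes from recomputing the greedy solution at every vertex. The proof of \textsc{Theorem} \ref{thm:cert}(i) uses only the items packed in this way.

\item For complete trees the leading behavior of $\rho$ is governed by $\delta/4^h$, and there is no fixed loss factor per level. The height may grow as $\frac12\log_2\delta-g(\delta)$, for any $g\to\infty$, with vanishing relative error. This should be compared with the two or three iterations suggested by the theoretical estimates of \cite{MM2}.

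\item The simulations of \cite{MM2} report $94.55\%$ for $\delta=63$ and $h=4$, which is higher than our asymptotic formula would suggest. They also report about $93\%$ for the greedy solution after one subdivision, whereas the formulas of that paper give about $72\%$. We have not reconciled those experiments with the model, and none of our proofs uses them.

\item The constants $3/4$ and $3/\pi^2$ depend on the weights being uniform and independent of the efficiencies. We do not address other distributions, such as Lueker's model.
\end{enumerate}

\end{document}
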